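\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Real}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A critical smoothing factor for the online cross-entropy method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With an infinite population, the batch cross-entropy method never falls below its initial quantile, for any smoothing factor $\alpha\le1$. We prove that the memoryless online variant keeps this guarantee. The sliding-window variant keeps it only up to a smoothing factor of order $1/\log(1/\rho)$, where $\rho$ is the selection ratio, and this order is sharp.
\end{abstract}

\maketitle

\section{Introduction}

Szita and L\H{o}rincz \cite{SL} introduced two online variants of the cross-entropy method (CEM) \cite{Rub}. The first compares each sample with a sliding window of $N$ samples. The second is a memoryless approximation of the first. They extended the convergence theorem of Costa et al.\ \cite{CJK} to both, but that theorem says nothing about the quality of the final distribution. We ask whether the age of the samples in the window can make the method \emph{end up worse than it started}, even if $N$ is so large that sampling noise plays no role.

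For fresh samples this is excluded by the quantile improvement theorems of Ollivier et al.\ \cite{OAAH}, Akimoto and Ollivier \cite{AO}, and Guilmeau et al.\ \cite{GCE}. These are the closest earlier results, and all of them rank against the current distribution. Existing methods with old samples reweight them \cite{SAOO}, are designed to track the idealized batch method \cite{JB}, or rely on the informal argument that slow learning makes the window almost fresh \cite{PU}. We know of no earlier quantile guarantee, or counterexample, for the uncorrected window.

We show that the answer depends on $\alpha\log(1/\rho)$. If this quantity is small, the initial quantile is kept for every objective in every dimension (Theorem \ref{thm:safe}). If it is large, there is an objective on which the initial quantile is lost forever, for all large $N$ (Theorem \ref{thm:unsafe}). The memoryless variant needs no restriction on $\alpha$ (Theorem \ref{thm:memoryless}). In this respect the approximation is better than the algorithm that it approximates.

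\section{The algorithms}

\subsection{The basic CE method}

We maximize $f:\{0,1\}^n\to\Real$. Let $P_{\bp}$ be the product of Bernoulli distributions with parameter vector $\bp$, and let $E_{\bp}$ be its expectation. A \emph{level set} is a set of the form $\{f\ge y\}$. Fix $\rho\in(0,1)$ and $\alpha>0$, and write
\[
 N_e=\lceil\rho N\rceil,\qquad \alpha_1=\alpha/N_e,\qquad \beta=\alpha/\rho .
\]
The batch method draws $N$ samples from $P_{\bp}$ and calls those that reach the $N_e$-th largest value elite. It then moves $\bp$ a fraction $\alpha\le1$ of the way to their mean.

\subsection{Online CEM}

At time $t\ge0$, an online method has a threshold $\gamma_t$ and an elite set $A_t=\{f\ge\gamma_t\}$. It draws $\bx^{(t)}$ from $P_{\bp_t}$ and sets
\begin{equation}\label{eq:update}
 \bp_{t+1}=\bp_t+\alpha_1\one\{\bx^{(t)}\in A_t\}\,(\bx^{(t)}-\bp_t).
\end{equation}
For large $N$ this makes sense for every $\alpha>0$.

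In the sliding-window variant, $\gamma_t$ is the $N_e$-th largest value among the previous $N-1$ samples. This gives the same decisions as the rule of \cite{SL}, where the new sample is first added to the window. The samples that fill the first window get negative indices, and $\bp_t=\bp_0$ for $t\le0$. Note that rejected samples also enter the window.

\subsection{Online CEM, memoryless version}

Here
\[
 \gamma_{t+1}=\gamma_t+\Delta\,\bigl(\one\{\bx^{(t)}\in A_t\}-\rho\bigr).
\]
In \cite{SL}, the step $\Delta$ stands for the gap between neighboring order statistics of the window. Accordingly we take $\Delta=\kappa/N$, with an arbitrary constant $\kappa>0$.

\subsection{The large-window limit}

From now on, $N\to\infty$ while the objective and the other parameters are fixed. Put $v_A(\bp)=E_{\bp}[(\bx-\bp)\one_A(\bx)]$ and
\begin{align*}
 \langle A,A'\rangle=\nabla P_{\bp}(A)\cdot v_{A'}(\bp)
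 &=\sum_i p_i(1-p_i)\,\partial_iP_{\bp}(A)\,\partial_iP_{\bp}(A')\\
 &=\sum_i\operatorname{Cov}\bigl(P_{\bp}(A\mid x_i),P_{\bp}(A'\mid x_i)\bigr).
\end{align*}
This is a positive semidefinite bilinear form in the two indicators. We measure time $\tau$ in units of $N$ samples, abbreviate $P_{\bp(\tau)}$ to $P$, and write $\bar g(\tau)=\int_{\tau-1}^{\tau}g$ for the window average of a quantity $g$.

Consider the sequences $\one\{\bx^{(t)}\in A\}$ for level sets $A$, the sequence $\one\{\bx^{(t)}\in A_t\}$, and the coordinates of $\one\{\bx^{(t)}\in A_t\}(\bx^{(t)}-\bp_t)$. Subtract from each term its conditional expectation given the past. A run is \emph{$\varepsilon$-typical up to time $K$} if all sums of at most $N$ consecutive centered terms with indices below $K$ are at most $\varepsilon N$ in absolute value. The next lemma is an instance of the standard ODE method \cite{KY}.

\begin{lem}\label{lem:limit}
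For fixed $\varepsilon>0$, the run is $\varepsilon$-typical up to time $e^{\varepsilon^2N/4}$ with probability tending to $1$.

Take runs with $N_j\to\infty$ that are $\varepsilon_j$-typical up to times $t_j$, where $\varepsilon_j\to0$, and put $\tau=t/N_j$. Along a subsequence, their parameters up to time $t_j$ converge locally uniformly to a Lipschitz path, and the indicators $\one\{A_t=A\}$ converge weakly to weights $\lambda_A(\tau)\ge0$. Call $A$ \emph{active} when $\lambda_A>0$. At almost every time after the updates start, $\sum_A\lambda_A=1$ and
\begin{equation}\label{eq:flow}
 \dot\bp=\beta\sum_A\lambda_Av_A(\bp),\qquad\text{so that}\qquad
 \frac{d}{d\tau}P(A')=\beta\sum_A\lambda_A\langle A',A\rangle .
\end{equation}
Moreover:
\begin{enumerate}
\item For the sliding window, an active $A$ satisfies $\bar P(A)\ge\rho$, and $\bar P(A')\le\rho$ for all level sets $A'\subsetneq A$. Here we may also use $\tau=(t-t_j)/N_j$, in which case the start may recede to $-\infty$.
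\item For the memoryless variant, the thresholds converge too, and $\dot\gamma=\kappa\bigl(\sum_A\lambda_AP(A)-\rho\bigr)$. Only $\{f\ge\gamma\}$ and $\{f>\gamma\}$ can be active.
\end{enumerate}
\end{lem}

\begin{proof}
By the Azuma--Hoeffding inequality, each sum violates its bound with probability at most $2e^{-\varepsilon^2N/2}$. A union bound gives the first claim.

All steps are $O(1/N)$, so the subsequence exists by the Arzel\`a--Ascoli theorem and weak compactness. Summing the updates and discarding the centered terms gives the differential equations in integral form. The fraction of the window that lies in $A$ converges locally uniformly to $\bar P(A)$. Hence, if $A$ violates a condition for activity in (1) or (2) at time $\tau$, then $A_t\ne A$ in a fixed neighborhood of $\tau$ for all large $j$, and $\lambda_A$ vanishes there.
\end{proof}

We call these paths \emph{limit paths}. To prove that a property holds with probability tending to $1$, it is enough to exclude a sequence of runs as in the lemma that all violate it. Indeed, there is then an $\varepsilon>0$ such that all $\varepsilon$-typical runs with $N\ge1/\varepsilon$ have the property.

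\section{Quantile analysis}

Throughout this section, $F$ is a level set with $P_{\bp_0}(F)>\rho$. As long as $P_{\bp_t}(F)>\rho$, the upper $\rho$-quantile of $f$ has not fallen below the level of $F$.

\subsection{The classical CE method}

We first recall why the idealized batch method keeps this inequality.

\begin{thm}[Akimoto and Ollivier \cite{AO}]
If $0<\alpha\le1$, $P_{\bp}(A)>0$ and $\bp'=(1-\alpha)\bp+\alpha E_{\bp}[\bx\mid A]$, then $P_{\bp'}(A)\ge P_{\bp}(A)$.
\end{thm}

They give fractional weights to ties, but the argument is the same. The vector $\bp'$ maximizes $(1-\alpha)E_{\bp}[\log P_{\bp'}(\bx)]+\alpha E_{\bp}[\log P_{\bp'}(\bx)\mid A]$, while $\bp$ maximizes the first term. So the second term does not decrease, and Jensen's inequality gives the claim.

With fresh samples, the elite set has probability at least $\rho$, and so it has after the update. With a window, the elite set need only have had probability $\rho$ \emph{on average}. Its present probability can be smaller, and increasing it can decrease $P(F)$. The following lemma bounds this damage. Its second bound adapts the entropy proof of Chang's inequality \cite{IMR}. It has to hold for arbitrarily biased bits, and this is where we use that the sets are nested.

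\begin{lem}\label{lem:nested}
Let $A\subseteq A'$, $b=P_{\bp}(A')>0$ and $m=P_{\bp}(A'\setminus A)$. Then
\[
 \langle A,A'\rangle\ge-m\cdot\min\bigl\{\tfrac14,\ b\,(2+\log(1/b))\bigr\}.
\]
\end{lem}

\begin{proof}
Let $S=A'\setminus A$ and $a=b-m$. We may assume that $\bp\in(0,1)^n$ and $a,m>0$. Bessel's inequality gives $\langle S,S\rangle\le m$. Hence
\[
 \langle A,A'\rangle=\langle A,A\rangle+\langle A,S\rangle\ge-\langle S,S\rangle/4\ge-m/4 .
\]

For the second bound, put $u_i=P_{\bp}(A\mid x_i)-a\ge-a$ and $z_i=P_{\bp}(S\mid x_i)/m-1\ge-1$. Then $\langle A,A'\rangle=\sum_iE_{\bp}[u_i(u_i+mz_i)]$. With $\varphi(z)=(1+z)\log(1+z)-z$, the number $E_{\bp}\varphi(z_i)$ is the relative entropy of the law of $x_i$ given $S$ with respect to its unconditional law. Relative entropy with respect to a product measure is superadditive, so
\[
 \sum_iE_{\bp}\varphi(z_i)\le\log(1/m).
\]

Let $z_*=4a/m$ and $\Lambda=2am/\log(1+z_*)$. The inequalities $2z/(2+z)\le\log(1+z)\le z$ for $z\ge0$ give $m^2/2\le\Lambda\le mb$, and also $\varphi(z)\ge\frac z2\log(1+z)$ for $z\ge0$. We claim that
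\[
 u(u+mz)\ge-\Lambda\varphi(z)\qquad(u\ge-a,\ z\ge-1).
\]
The left side is always at least $-m^2z^2/4$. For $z\le0$ this suffices, because $\varphi(z)\ge z^2/2$. For $0\le z\le z_*$ it also suffices, because concavity of the logarithm gives $\varphi(z)\ge z^2\log(1+z_*)/(2z_*)$. For $z\ge z_*$, the left side is at least $-amz=-\Lambda\frac z2\log(1+z_*)\ge-\Lambda\varphi(z)$. This proves the claim, and therefore
\[
 -\langle A,A'\rangle\le\Lambda\log\frac1b+\Lambda\log\Bigl(1+\frac am\Bigr)\le mb\log\frac1b+2am .
\]
Since $a\le b$, the lemma follows.
\end{proof}

\subsection{The memoryless method}

\begin{thm}\label{thm:memoryless}
Let $\alpha,\kappa>0$ be arbitrary, and suppose that $F=\{f\ge\gamma_0\}$ satisfies $P_{\bp_0}(F)>\rho$. For every $T$, with probability tending to $1$, the memoryless variant has $P_{\bp_t}(F)>\rho$ for all $t\le TN$.
\end{thm}

\begin{proof}
On a limit path, the function $g(\tau)=P(f\ge\gamma(\tau))$ is upper semicontinuous, and $g(0)>\rho$. If $g<\rho$ somewhere, there is therefore an interval $(\tau',\tau'')$ on which $g<\rho$, with $g(\tau')\ge\rho$. On this interval $\gamma$ strictly decreases. So the set $A=\{f\ge\gamma\}$ only grows, and it changes finitely many times. Between the changes it is the only active set, and its probability has derivative $\beta\langle A,A\rangle\ge0$. Thus $g$ is nondecreasing on $[\tau',\tau'')$, a contradiction.

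Hence $g\ge\rho$, and $\dot\gamma\ge0$ whenever $\gamma$ is not a value of $f$. At almost every other time $\dot\gamma=0$. Consequently all active sets lie in $F$, and $\sum_A\lambda_AP(A)\ge\rho$. By \eqref{eq:flow} and Lemma \ref{lem:nested},
\[
 \frac d{d\tau}P(F)\ge-\frac\beta4\sum_A\lambda_A\bigl(P(F)-P(A)\bigr)\ge-\frac\beta4\bigl(P(F)-\rho\bigr).
\]
So $P(F)-\rho\ge e^{-\beta T/4}(P_{\bp_0}(F)-\rho)>0$ on $[0,T]$, for every limit path.
\end{proof}

\subsection{The sliding window with a small smoothing factor}

A polynomial has finitely many critical values. So the restrictions of $\bp\mapsto P_{\bp}(F)$ to the open faces of $[0,1]^n$, of all dimensions, have finitely many critical values in total. We call these the \emph{critical values of $F$}. They are exactly the values of $P_{\bp}(F)$ at points where $\langle F,F\rangle=0$.

\begin{thm}\label{thm:safe}
Suppose that
\[
 \alpha\le\max\Bigl\{\frac1{8+4\log(1/\rho)},\ \frac{5\rho}2\Bigr\}.
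\]
Let $n$, $f$ and $\bp_0$ be arbitrary, and let $F$ be a level set with $P_{\bp_0}(F)>\rho$. For every $T$, with probability tending to $1$, the sliding-window variant has $P_{\bp_t}(F)>\rho$ and $A_t\subseteq F$ for all $0\le t\le TN$. If $\rho$ is not a critical value of $F$, the same holds for all $0\le t\le e^{cN}$, where $c>0$ does not depend on $N$.
\end{thm}

\begin{proof}
We show that the amount by which the probability of the elite set falls short of $\rho$ stays below twice the amount by which $P(F)$ exceeds $\rho$. Put $D_t=P_{\bp_t}(F)/\rho-1$, and let $\eta\in(0,D_0)$ be chosen below. Consider the conditions
\[
 \text{(i)}\ A_t\subseteq F,\qquad
 \text{(ii)}\ D_t>\eta,\qquad
 \text{(iii)}\ P_{\bp_t}(A_t)>\rho(1-2D_t).
\]
Suppose that in a sequence of runs as in Lemma \ref{lem:limit}, $t_j$ is the first time at which one of them fails. For the first assertion we assume $t_j\le TN_j$. Pass to a limit path with $\tau=(t-t_j)/N_j$, along a subsequence on which the failing condition and the set $A_{t_j}$ are constant. For $\tau\le0$ we have $D(\tau)\ge\eta$. At almost every such time, each active set lies in $F$ and has probability at least $\rho(1-2D(\tau))$. Since $\bar P(F)\ge\rho(1+\eta)$ at time $0$, condition (i) holds at $t_j$ for large $j$.

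Define $R(d)=\frac{15}8d$ if $\alpha\le5\rho/2$, and $R(d)=\frac34d(1+d)$ otherwise. For almost every $\tau\le0$, every $d\ge D(\tau)$ and every level set $A\subseteq F$,
\begin{equation}\label{eq:decay}
 P(A)\ge\rho(1-2d)\quad\Longrightarrow\quad\frac d{d\tau}\,\frac{P(A)}\rho\ge-R(d).
\end{equation}
Indeed, $A$ and any active set are nested, and their probabilities lie between $\rho(1-2d)$ and $P(F)\le\rho(1+d)$. In Lemma \ref{lem:nested} we thus have $m\le3\rho d$. As $b(2+\log(1/b))$ is increasing on $(0,1]$ and $P(F)\ge\rho$, this expression is at most $\rho(1+d)(2+\log(1/\rho))$. Now \eqref{eq:decay} follows from \eqref{eq:flow}. Before the updates start it is trivial. In particular, $\dot D\ge-R(D)$.

\emph{Condition} (iii) \emph{cannot fail.} Otherwise let $h(\tau)=P(A_{t_j})/\rho$. Then
\[
 h(0)\le1-2D(0),\qquad\int_0^1h(-u)\,du\ge1,
\]
and in particular $D(0)\le1/2$. Let $d(u)$ solve $d'=R(d)$ with $d(0)=D(0)$. We have
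\begin{equation}\label{eq:three}
 \int_0^1d(u)\,du<3d(0).
\end{equation}
For the linear $R$, this says that $\frac8{15}(e^{15/8}-1)<3$. For the quadratic $R$, the function $d$ is convex, and for $u\le1$
\[
 \frac{d(u)}{d(0)}=\frac{e^{3u/4}}{1-d(0)(e^{3u/4}-1)}\le\frac{2e^{3/4}}{3-e^{3/4}}<5,
\]
which again gives \eqref{eq:three}. By comparison, $D(-u)\le d(u)$. So, by \eqref{eq:decay}, the function $u\mapsto h(-u)$ has derivative at most $d'(u)$ wherever its value is at least $1-2d(0)$. Therefore $h(-u)\le1-3d(0)+d(u)$. Integrating and using \eqref{eq:three}, we get $\int_0^1h(-u)\,du<1$, a contradiction.

\emph{Condition} (ii) \emph{cannot fail.} Its failure means that $D(0)=\eta$. For the first assertion, take $\eta$ below the positive value at time $T$ of the solution of $d'=-R(d)$, $d(0)=D_0$. Then $\dot D\ge-R(D)$ gives $D(0)>\eta$.

For the second assertion, compactness shows that $\langle F,F\rangle$ is bounded away from $0$ when $P(F)$ is near $\rho$. For an active set $A$, the Cauchy--Schwarz and Bessel inequalities give
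\[
 \langle F,A\rangle\ge\langle F,F\rangle-\sqrt{3\rho D\,\langle F,F\rangle}.
\]
So we can choose $\eta$ such that, after the start, $\dot D>0$ whenever $D\le2\eta$. If $D(0)=\eta<D_0$, then the start precedes time $0$, and $D<\eta$ shortly before time $0$. This is again a contradiction. Lemma \ref{lem:limit} now yields both assertions.
\end{proof}

\subsection{The sliding window with a large smoothing factor}

The logarithm in Theorem \ref{thm:safe} is necessary.

\begin{thm}\label{thm:unsafe}
There is an absolute constant $C$ with the following property. Let $\rho\le1/4$ and $\alpha\ge C/\log(1/\rho)$. Then there are $n$ and $f:\{0,1\}^n\to\Real$, with at most $C$ values, such that $P_{\bp_0}(f>0)>\rho$ for $\bp_0=(1/2,\ldots,1/2)$, but with probability tending to $1$ as $N\to\infty$ the sliding-window variant satisfies
\[
 P_{\bp_t}(f>0)<\rho\ \text{ for all }t\ge CN,\qquad\lim_{t\to\infty}P_{\bp_t}(f>0)=0 .
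\]
If $\alpha\le1$, then $n=O(\log(1/\rho))$.
\end{thm}

Thus no positive smoothing factor is safe for all selection ratios. The constant $C$ produced by the proof is very large. We determine the order of the critical smoothing factor as $\rho\to0$, and not its value at the selection ratios used in practice.

The mechanism has two stages. First, a short burst of good samples lifts the threshold far above the current quantile. Then a succession of bursts of \emph{rejected} samples, each ranked just below the previous one, holds it there. Meanwhile the few elite samples lead the distribution away from most of $\{f>0\}$. We first build this in the plane, with the required window mass normalized to $1$.

A \emph{planar system} is a finite list of \emph{types}. Type $i$ has a positive integer value $y_i$ and a mass $m_i(s)=c_i\exp(e_i\cdot s)$, where $c_i>0$ and $e_i,s\in\Real^2$. Put $M_y=\sum_{y_i>y}m_i$ and $M=M_0$. An \emph{orbit} is a Lipschitz path $s(\tau)$, defined up to some finite time and equal to $0$ for $\tau\le0$, such that for almost every $\tau>0$
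\[
 \dot s=\sum_i\omega_i(\tau)\nabla m_i(s).
\]
The weights are measurable and satisfy $0\le\omega_i\le\omega\le1$, with $\omega_i=\omega$ for the types of largest value. Until the first time at which $\bar M\le1$, we also require
\begin{equation}\label{eq:rule}
 \omega=1,\qquad\omega_i=1\ \text{ if }\bar M_{y_i}<1,\qquad\omega_i=0\ \text{ if }\bar M_{y_i}>1 .
\end{equation}
Since the inequalities in \eqref{eq:rule} are strict, these requirements are preserved when masses and paths converge uniformly and weights converge weakly.

\begin{lem}\label{lem:planar}
There are a planar system with $M(0)>4$ and numbers $T_0,R_0$ such that every orbit satisfies $|s(\tau)|\le R_0$ for $\tau\le T_0+1$ and $M(s(\tau))\le1/2$ for $T_0\le\tau\le T_0+1$, as far as it is defined.
\end{lem}

\begin{proof}
Let $\mu=e^{-510}$ and let $B$ be large. Asymptotic notation refers to $B\to\infty$. Define
\begin{gather*}
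 X=4e^{s_1},\qquad Y=e^{2s_1+3s_2-B},\qquad U=\frac3B\,e^{s_1-s_2},\\
 V=\mu\bigl(e^{-s_1/B}+200\,e^{s_2/(200B)}\bigr).
\end{gather*}
We will use the elementary bound
\begin{equation}\label{eq:V}
 V(s)-V(0)\ge\mu(s_2/B-1).
\end{equation}
We construct a reference path $s^*$ and then show that all orbits follow it.

\emph{Step 1: the first burst.} Let $s^*$ solve $\dot s=\nabla(X+Y+U+V)$ from $s=0$. Let $I_X,I_Y,I_U$ be the integrals of $X,Y,U$ along it from time $0$. Stop when $I_Y=2B$, $I_U=2$ or $s_2=7B$. Until then $\dot s_1>3e^{s_1}$, so the elapsed time is less than $1/3$. Also $V<1/10$ and $\nabla V=O(1/B)$. Hence
\[
 s_1=I_X+2I_Y+I_U+o(1),\qquad s_2=3I_Y-I_U+o(1),
\]
and so
\[
 \frac{dI_Y}{dI_X}=\frac14e^{I_X+11I_Y-2I_U-B+o(1)},\qquad
 \frac{dI_U}{dI_X}=\frac3{4B}e^{I_U-3I_Y+o(1)}.
\]
The first equation integrates to $1-e^{-11I_Y}\asymp e^{-B}(e^{I_X}-1)$. Thus $I_X\le B+O(1)$ always, $I_X=B+O(1)$ once $I_Y\ge1$, and $I_Y=o(1)$ while $I_X\le B-\sqrt B$. The second equation gives
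\begin{equation}\label{eq:IU}
 1-e^{-I_U}=\frac{3+o(1)}{4B}\int e^{-3I_Y}\,dI_X\le\frac34+o(1)<1-e^{-2}.
\end{equation}
So the path cannot blow up before it is stopped, and it is stopped at a time $\tau_1<1/3$ with
\[
 I_Y=2B,\qquad I_U=\log4+o(1),\qquad s^*(\tau_1)=(5B,6B)+O(1).
\]
On $[0,\tau_1]$ both coordinates of $s^*$ are largest at $\tau_1$, because $\dot s_1>0$, and $\dot s_2\ge3Y-U>0$ when $s_2\ge B$.

Since $\bar U=I_U+o(1)$ and $\bar V<1/10$, there is a $\theta\in(1/2,1)$ for which
\[
 H=\theta U+V
\]
has $\bar H(\tau_1)=1$ along $s^*$. We claim that $\bar H<1$ before $\tau_1$, and that $\bar H$ has a positive derivative at $\tau_1$. While $I_U\le1/2$ we have $\bar H\le0.6+o(1)$. Afterwards $I_X>B/2$ by \eqref{eq:IU}, and there are two cases. If $I_Y\le0.4B$, then $s_1-s_2\ge B/10$, so $\theta U>1>H(0)$. If $I_Y\ge0.4B$, then $s_2\ge1.1B$, so $V\ge V(0)+\mu/10>H(0)$ by \eqref{eq:V}. In both cases the derivative of $\bar H$, which is $H(s^*(\tau))-H(0)$, is positive. This proves the claim.

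\emph{Step 2: the descent.} After $\tau_1$, let $s^*$ solve $\dot s=\nabla V$. With $\sigma=s^*/B$ and $\xi=\mu(\tau-\tau_1)/B^2$, the solution is
\[
 e^{\sigma_1}=a-\xi,\qquad e^{-\sigma_2/200}=b-\xi/200,
\]
where $a=e^5+o(1)$ and $b=e^{-3/100}+o(1)$. We have $b-a/200>0.228>e^{-3/2}$. So $\sigma_1$ decreases to $-\infty$, while $\sigma_2$ increases and stays below $300$. Let $J$ be the least positive integer with $\sigma_1\le-500$ at time $J/2$, and let $T_0=(J+1)/2$. Then $J=O(B^2)$, and $\sigma_1\ge-501$ up to time $T_0+1$. Within distance $1$ of $s^*([\tau_1,T_0+1])$,
\begin{equation}\label{eq:descent}
 H(0)<V<\tfrac1{10},\qquad\nabla^2V=O(B^{-2}),\qquad U=O(e^{-B}).
\end{equation}
Within distance $1$ of $s^*([T_0,T_0+1])$ we also have $X+Y=O(e^{-B})$.

\emph{Step 3: the rejected bursts.} On $[\tau_1,T_0+1]$, the slope
\[
 \psi=-\dot s_1^*/\dot s_2^*=(b-\xi/200)/(a-\xi)
\]
satisfies $\psi\asymp1$ and $\dot\psi\asymp B^{-2}$, and $\dot s_2^*\asymp B^{-1}$. For $1\le j\le J$ put
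\[
 \ell_j(s)=\bigl(1,\psi(j/2)\bigr)\cdot\bigl(s-s^*(j/2)\bigr),\qquad
 G_j=\exp\bigl(L(\ell_j+B^{-4})\bigr),
\]
where $L>0$ is chosen last. The derivative of $\ell_j(s^*(\tau))$ is $\dot s_2^*\,(\psi(j/2)-\psi(\tau))$. Therefore $-\ell_j(s^*(\tau))\asymp B^{-3}(\tau-j/2)^2$ on $[\tau_1,T_0+1]$. For $\tau\le\tau_1$, Step 1 gives $\ell_j(s^*(\tau))\le\ell_j(s^*(\tau_1))$. So, for large $B$, all $L>0$, $\tau\le T_0+1$ and $|s-s^*(\tau)|\le B^{-5}$,
\begin{equation}\label{eq:bursts}
 \begin{aligned}
 G_j(s)&\le e^{-LB^{-4}}&&\text{if }|\tau-j/2|\ge1/10,\\
 G_j(s)&\ge e^{LB^{-4}/2}&&\text{if }|\tau-j/2|\le1/B .
 \end{aligned}
\end{equation}
The planar system consists of the three terms of $H$, with value $J+2$; the $G_j$, with values $J+2-j$; and $X$, $Y$, $(1-\theta)U$, with value $1$.

\emph{Step 4: all orbits follow $s^*$.} First omit the $G_j$ and consider the interval $[0,1/3]$. By Step 1 and \eqref{eq:rule}, any orbit equals $s^*$ up to time $\tau_1$, and $\bar H$ then crosses $1$. From there the orbit solves $\dot s=\nabla H$, so $H$ and $\bar H$ keep increasing. The orbit is thus unique, it has $\bar H(1/3)>1$, and by \eqref{eq:descent} it is within $O(e^{-B})$ of $s^*$.

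Now restore the $G_j$, fix $B$, and let $L\to\infty$. Stop an orbit on $[0,1/3]$ if $|s(\tau)-s^*(\tau)|$ reaches $B^{-5}$. By \eqref{eq:bursts}, the $G_j$ and their gradients tend to $0$ uniformly on the stopped orbits. These are therefore uniformly Lipschitz, and every limit point is an initial part of the orbit just described. So, for large $L$, no orbit is stopped, and every orbit has $\bar H>1$ and $|s-s^*|=O(e^{-B})$ at time $1/3$.

After time $1/3$, put $\tilde\tau=\int_0^\tau\omega$ and follow the orbit as long as $|s(\tau)-s^*(\tilde\tau)|\le B^{-5}$. While \eqref{eq:rule} is in force, $\tilde\tau=\tau$, and for large $L$, \eqref{eq:descent} and \eqref{eq:bursts} give
\[
 \bar H>1\ \text{ on }[1/3,1],\qquad\bar G_j>1\ \text{ on }[j/2,\ j/2+0.9].
\]
These intervals cover $[1/3,T_0]$. So \eqref{eq:rule} stays in force until $T_0$, and the types of value $1$ have weight zero on $[1/3,T_0]$. Moreover, $G_j$ has weight zero when $|\tau-j/2|\le1/10$, because then $\bar G_{j-1}>1$, or $\bar H>1$ if $j=1$. For $\tau\in[T_0,T_0+1]$ we have $\tilde\tau\in[T_0,T_0+1]$, so all masses other than $V$ are negligible, as are their gradients. Altogether, for large $L$,
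\[
 \dot s=\omega\nabla V(s)+O(e^{-B}).
\]
The path $s^*(\tilde\tau)$ solves the same equation without the error term. By \eqref{eq:descent} and Gronwall's inequality, $|s(\tau)-s^*(\tilde\tau)|=O(B^2e^{-B})$. This is smaller than $B^{-5}$, so the estimate holds up to time $T_0+1$. Hence all orbits are uniformly bounded, and $M\le1/10+o(1)$ on $[T_0,T_0+1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unsafe}]
Fix the system of Lemma \ref{lem:planar} and an integer $\Theta$ that bounds all the coordinates $|e_{il}|$. For an integer $r$, put
\[
 \nu=4\Theta^2r,\qquad b_{il}=\lfloor\Theta re_{il}\rfloor,\qquad\tilde\rho=\frac\rho{\alpha r}.
\]
Assume for now that $r$ is large and that
\begin{equation}\label{eq:admissible}
 r\ge1/\alpha,\qquad\tilde\rho\le\frac{2^{-2\nu}}{4M(0)}.
\end{equation}

\emph{The objective.} We use two blocks of $\nu$ bits, two further bits $w,w'$, and $k=\lceil\log_2(r/\tilde\rho)\rceil$ pairs of bits. The parities of the $k$ pairs form the \emph{label} of a point. A point \emph{matches} type $i$ if its block $l$ has exactly $\nu/2+b_{il}$ ones, for $l=1,2$. Let $\Pi_i\ge2^{-2\nu}$ be the uniform probability of a match.

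Assign a fraction $2\tilde\rho c_i/\Pi_i$ of the labels to type $i$, and call a further fraction $2(\rho-\tilde\rho)$ of them \emph{neutral}. Round all fractions down to multiples of $2^{-k}$. These sets of labels can be taken disjoint, by \eqref{eq:admissible} and $\rho\le1/4$. Define
\[
 f=\begin{cases}
 y_i&\text{if $w=w'$, the label is of type $i$, and the point matches $i$,}\\
 J+2&\text{if $w=w'$ and the label is neutral,}\\
 -1&\text{if $(w,w')=(0,1)$,}\\
 0&\text{otherwise.}
 \end{cases}
\]

\emph{Its limit paths.} The function $f$ is invariant under permutations within a block, under flipping both bits of a pair, and under $(w,w')\mapsto(1-w',1-w)$. For given weights, \eqref{eq:flow} has a unique solution, so limit paths have these symmetries too. Hence the label stays uniform, and $(p_w,p_{w'})=(q,1-q)$. The bits of block $l$ have a common parameter, which we write as $(1+u_l)/2$ with $u_l=s_l/(2\Theta r)$.

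Let $\Gamma=4q(1-q)\le1$. The first case in the definition of $f$ has probability $\Gamma\tilde\rho\,m_i^r(s)$, where
\[
 m_i^r(s)=\bigl(c_i+O(1/r)\bigr)\prod_{l=1}^2(1-u_l^2)^{\nu/2}\Bigl(\frac{1+u_l}{1-u_l}\Bigr)^{b_{il}} .
\]
As $r\to\infty$, $m_i^r\to m_i$ locally uniformly. With $M_y^r=\sum_{y_i>y}m_i^r$, we have for $0\le y<J+2$
\begin{equation}\label{eq:mass}
 P(f>y)=\Gamma\cdot\bigl(\rho+\tilde\rho\,(M_y^r(s)-1+O(1/r))\bigr).
\end{equation}
These errors are uniform in $\alpha$ and $\rho$.

For a value $y$ of $f$, let $\phi_y$ be the total weight of the level sets that contain $\{f\ge y\}$. It is nondecreasing in $y$. By Lemma \ref{lem:limit}, it is $1$ if $\bar P(f>y)<\rho$, and $0$ if $\bar P(f>y)>\rho$. As $E_{\bp}[\bx-\bp]=0$, we can write \eqref{eq:flow} as $\dot\bp=\beta E_{\bp}[(\phi_{f(\bx)}-\phi_0)(\bx-\bp)]$. Using $\beta\tilde\rho=1/r$, we obtain
\begin{align}
 \dot s_l&=\sum_i\omega_i\,m_i^r(s)\Bigl(\frac{b_{il}}{\Theta r}-\frac{s_l}r\Bigr),\qquad\omega_i=\Gamma(\phi_{y_i}-\phi_0),\label{eq:s}\\
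 \dot q&=\beta(\phi_0-\phi_{-1})\,q(1-q)^2-\beta\zeta\,(q-\tfrac12),\label{eq:q}
\end{align}
where $\zeta=E_{\bp}[(\phi_{f(\bx)}-\phi_0)\one\{f>0\}]\in[0,1]$. By \eqref{eq:q}, $q\ge1/2$. Hence $P(f>-1)\ge3/4$ and $\phi_{-1}=0$. Until $\bar P(f>0)$ first reaches $\rho$, we also have $\phi_0=0$, and therefore $q=1/2$ and $\Gamma=1$.

There is an absolute constant $r_0$ such that, if $r\ge r_0$ and \eqref{eq:admissible} holds, every limit path has $M_0^r(s)\le3/4$ on $[T_0,T_0+1]$. Otherwise take counterexamples with $r\to\infty$, and stop them at time $T_0+1$ or when $|s|=R_0+1$. By \eqref{eq:s} they are uniformly Lipschitz. By \eqref{eq:mass}, \eqref{eq:s} and the preceding paragraph, a subsequence converges to an orbit, with $\omega$ the weak limit of $\Gamma(1-\phi_0)$. This orbit contradicts Lemma \ref{lem:planar}.

After enlarging $r_0$, \eqref{eq:mass} shows that $P_{\bp_0}(f>0)>\rho$, and that
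\begin{equation}\label{eq:lost}
 P(f>0)\le\rho-\tilde\rho/5
\end{equation}
on $[T_0,T_0+1]$. So $\bar P(f>0)<\rho$ at time $T_0+1$. As long as this remains true, $\phi_0=1$, the point $s$ does not move, and \eqref{eq:lost} persists. Hence \eqref{eq:lost} holds for all $\tau\ge T_0$. After time $T_0+1$, equation \eqref{eq:q} reads $\dot q=\beta q(1-q)^2$. Thus $q\to1$, uniformly over all limit paths.

\emph{The loss is permanent.} Let $d(\bx)=1-w+w'\in\{0,1,2\}$ and $Z_t=E_{\bp_t}[d]$. Note that $f>0$ implies $d=1$, so $P_{\bp_t}(f>0)\le Z_t$. Fix $\delta>0$. By the above and Lemma \ref{lem:limit}, there is a $T\ge T_0+2$ such that, for $t_0=\lceil TN\rceil$ and with probability tending to $1$,
\begin{itemize}
\item $P_{\bp_t}(f>0)<\rho$ for $T_0N\le t\le t_0$,
\item $\gamma_t\le0$ for $t_0-N\le t\le t_0$, and
\item $Z_{t_0}\le\delta$.
\end{itemize}
Condition on such a history, and let $t_1$ be the first time after $t_0$ with $\gamma_{t_1}>0$. For $t_0\le t<t_1$, the elite set is either the whole cube or $\{d\le1\}$. So, by \eqref{eq:update}, $Z_{\min(t,t_1)}$ is a nonnegative supermartingale.

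If $t_1$ is finite, then at least $N_e$ of the preceding $N-1$ samples have $f>0$. All of them were elite and have $d=1$. For large $N$ this gives
\[
 Z_{t_1}\ge N_e\alpha_1(1-\alpha_1)^N\ge z_0,\qquad\text{where }z_0=\alpha e^{-2\beta}<\rho .
\]
By the maximal inequality, with probability at least $1-\delta/z_0$ we have $t_1=\infty$ and $Z_t<z_0$ for all $t\ge t_0$. On this event $Z_t$ converges almost surely. Its limit is $0$, because samples with $d=0$ occur infinitely often and each of them multiplies $Z_t$ by $1-\alpha_1$. As $\delta$ was arbitrary, both conclusions of the theorem hold with probability tending to $1$.

\emph{The choice of $r$.} Take $r=\max\{r_0,\lceil1/\alpha\rceil\}$. For \eqref{eq:admissible} it suffices that $\tilde\rho\le e^{-C_1r}$, with an absolute constant $C_1$. If $r>r_0$, then $r\le2/\alpha$ and $\tilde\rho\le\rho\le e^{-C/\alpha}\le e^{-Cr/2}$. If $r=r_0$, then $\tilde\rho\le\min\{e^{-C/\alpha},1/\alpha\}\le C^{-1/2}$. So \eqref{eq:admissible} holds for a large absolute $C$, which we also take larger than $T_0$ and $J+4$. Finally, for $\alpha\le1$ we have $r=O(\log(1/\rho))$ and $r/\tilde\rho\le r^2/\rho$. Hence $n=2\nu+2k+2=O(\log(1/\rho))$.
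\end{proof}

\end{document}
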